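# Learning Expanders from Almost Linearly Many Effective Resistances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every bounded-degree expander on $n$ vertices can be learned exactly from $n^{1+o(1)}$ effective resistance queries. The exponent is optimal, and the best published algorithm we know of for these graphs queries all pairs. More generally, we learn any connected network with locally comparable weights from $n^{1+o(1)}\ell$ queries, where $\ell$ is the largest mean hop length of an electrical flow. The result needs no genericity or treewidth assumption, and it extends to learning attractive Gaussian graphical models from covariance queries. The algorithm tests hypothetical neighborhoods against a few landmark vertices. It finds each landmark by following the current generated by the hypotheses themselves.

## 1 Introduction

The effective resistances between all pairs of vertices determine a graph. They give the pseudoinverse of its Laplacian, and inverting that matrix reveals the edges. In statistical language, the covariance matrix of a Gaussian free field determines its graphical model.

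This procedure reads $\Theta(n^2)$ numbers, although a bounded-degree graph has only $O(n)$ edges. We ask how many of them an adaptive learner needs.

### 1.1 Learning graphs from pairwise queries

Hoskins et al. [HMMT18] studied the recovery of networks from effective resistances, and Bennett, Black, Nayyeri and Warton [BBNW25] studied its query complexity. Stars with an extra edge show that a degree bound is necessary. Bennett et al. reconstruct a graph with $O(k^2n)$ queries when a tree decomposition of width $k$ is supplied. They point out that, without such advice, no subquadratic algorithm is known for any family beyond bounded-degree trees.

Lugosi, Truszkowski, Velona and Zwiernik [LTVZ21] introduced the closely related model of covariance queries. Their near-linear algorithms recurse on small separators, so they need small treewidth. They also need a genericity assumption, which lets them detect separators from ranks of submatrices.

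More is known for shortest-path queries. The $\tilde O(n^{3/2})$ bound for bounded-degree graphs [KMZ18] was recently improved to $n^{4/3+o(1)}$ [BG26], and $\tilde O(n)$ queries suffice for random regular graphs [MZ23]. These algorithms use the triangle inequality to rule out edges. That approach is of little use for resistances in an expander, where all pairwise resistances lie within a constant factor of each other.

Expanders therefore resist both approaches. They have no small balanced separators, their resistance metric is nearly uniform, and with unit weights they need not be generic.

### 1.2 Our contributions

We determine the query complexity of learning bounded-degree expanders up to a factor $n^{o(1)}$. Our algorithm is randomized, always returns the correct graph, and makes $n^{1+o(1)}$ queries in expectation. Any algorithm needs $\Omega(n)$ queries, since vertices that appear in no query can be permuted without changing an answer.

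The general bound, Theorem 7, is $n^{1+o(1)}\ell$, where $\ell$ is the flow length defined in Section 2. The algorithm does not need to know $\ell$. Table 1 lists some consequences.

| Hidden object | Expected queries | Result |
|---|---|---|
| Expander, including a random regular graph | $n^{1+o(1)}$ | Corollary 8 |
| Connected graph plus $\epsilon n$ random edges | $n^{1+o(1)}$ | Corollary 8 |
| Graph with spectral gap $\lambda_2$ | $n^{1+o(1)}/\sqrt{\lambda_2}$ | Corollary 8 |
| Graph of isoperimetric dimension $\delta$ | $n^{1+1/(\delta+1)+o(1)}$ | Theorem 9 |
| Attractive Gaussian model with mean walk length $\chi$ | $n^{1+o(1)}\chi$ | Corollary 10 |

*Table 1: Consequences of the main result. Graphs have maximum degree $n^{o(1)}$. Section 5 gives the precise hypotheses.*

The result has three limitations. It does not give an almost-linear bound for all bounded-degree graphs, because $\ell$ can be polynomially large. We leave that question open. It also uses exact answers to queries. Finally, its running time is polynomial for bounded degree, but is not almost linear.

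### 1.3 Paper outline

Section 2 reviews electrical networks and shows how to find a vertex's neighbors within a given list.

Section 3 explains how to shorten these lists. An electrical potential at a vertex is the average of its values at the neighbors, except at the source and the sink. A single *landmark*, used as the source, can therefore refute many hypothetical neighborhoods at once. In a non-generic graph, however, false neighborhoods can pass this test for almost every landmark.

To find a useful landmark, we compose several hypothetical neighborhoods into a *chain*. The chain defines a potential, and we follow its current until the potential reaches zero. Our main lemma shows that the landmark found this way also exposes many other chains. Its proof couples two chains through one random walk.

Section 4 applies the lemma at a sequence of scales, each of which makes the next affordable. Section 5 derives the applications.

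## 2 Preliminaries

Let $G$ be a connected network on a known vertex set $V$ of size $n$. Its edges have unknown conductances $c_{xy}>0$. Let $d(x)=\sum_y c_{xy}$. The Laplacian is $(Lf)(x)=\sum_y c_{xy}(f(x)-f(y))$, and the random walk moves from $x$ to $y$ with probability $c_{xy}/d(x)$. Hitting times include time zero.

We are given an integer $\Delta\ge2$ such that
$$
c_{xy}\ge d(x)/\Delta\qquad\text{whenever $x$ and $y$ are adjacent.}\tag{1}
$$
Thus every neighborhood $N(x)$ has at most $\Delta$ vertices. For an unweighted graph, (1) is exactly a bound on the degree. We write $B_G(x,k)$ for the set of vertices within $k$ hops of $x$, so $|B_G(x,k)|\le\Delta^{k+1}$.

### 2.1 Potentials and flows

A query returns the effective resistance $R(u,v)=(e_u-e_v)^TL^+(e_u-e_v)$. Fix a root $r$, and let $f_u$ be the solution of $Lf_u=e_u-e_r$ with $f_u(r)=0$. Then
$$
f_u(x)=\tfrac12\big(R(u,r)+R(x,r)-R(u,x)\big).
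$$
We first query all resistances to $r$. Afterwards each value $f_u(x)$ costs one query.

For a function $g$ on $V$, define
$$
\operatorname{len}(g)=\sum_{xy\in E}c_{xy}|g(x)-g(y)|,\qquad \ell=\max_{u,v}\operatorname{len}(f_u-f_v).
$$
The *flow length* $\ell\ge1$ is the largest mean number of hops taken by a unit electrical flow. In a tree it equals the hop diameter. We write $g_+=\max(g,0)$ and $g_-=\max(-g,0)$.

We use one standard fact about network reduction (see [LP16, BBNW25]). The resistances among the vertices of a set $A$ determine the Schur complement of $L$ onto $A$. This is a network on $A$ with conductances
$$
c^A_{va}=\sum_{j}c_{vj}\Pr[\text{the walk from $j$ first hits $A$ at $a$}],\qquad v\ne a.\tag{2}
$$

### 2.2 Finding one neighborhood

The next procedure is a version of greedy forward selection, which Kelner et al. [KKMM20] analyze for attractive Gaussian models.

**Lemma 1.** *Given $v$ and a set $C$ with $N(v)\subseteq C\subseteq V\setminus\{v\}$, we can find all edges at $v$ and their conductances with $O(\Delta^2|C|)$ queries.*

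*Proof.* For $A\subseteq C$, let
$$
\kappa(A)=\sum_{a\in A}c^{A\cup\{v\}}_{va}=\sum_jc_{vj}\Pr[\text{the walk from $j$ hits $A$ before $v$}]\le d(v).
$$
Start with $A=\emptyset$. Repeat $\min(\Delta^2,|C|)$ times: add to $A$ the vertex $x\in C\setminus A$ that maximizes $\kappa(A\cup\{x\})$. This needs only the resistances between $A\cup\{v\}$ and $C$.

Suppose a neighbor $j$ is missing from $A$. The walk from $j$ steps directly to $v$ with probability at least $1/\Delta$. Adding $j$ therefore raises its term by at least $c_{vj}/\Delta\ge d(v)/\Delta^2$, and lowers no other term. If a neighbor were still missing after $\Delta^2$ steps, one more step would give $\kappa>d(v)$.

So the final set $A$ contains $N(v)$. By (2), $c^{A\cup\{v\}}_{va}=c_{va}$ for every $a\in A$. ∎

We call this operation *exploring* $v$. We explore $r$ at the start, with $C=V\setminus\{r\}$.

## 3 Pruning with landmarks

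### 3.1 Stars and the candidate graph

A *star* is a pair $(a,J)$ with $a\ne r$, $J\subseteq V\setminus\{a\}$ and $1\le|J|\le\Delta$. It represents the hypothesis $N(a)=J$. Each star carries a polytope $\Pi$ of possible transition probabilities. Initially $\Pi$ contains all probability vectors on $J$ with entries at least $1/\Delta$.

The *residual* of the star at $\pi\in\Pi$ is
$$
p=f_a-\sum_{j\in J}\pi_jf_j,\qquad\text{so that}\qquad Lp=e_a-\pi,\quad p(r)=0.
$$
For the true neighborhood and transition probabilities, $p=e_a/d(a)$. In particular, the true residual vanishes away from $a$.

We maintain a collection of *live* stars, initially all of them, and update it in three ways.

1. $\mathrm{Test}(y,S)$ queries the resistances between $y$ and $S$. For each live star with $a\ne y$ and $\{a\}\cup J\subseteq S\cup\{r\}$, it restricts $\Pi$ to the solutions of the linear equation $p(y)=0$. It deletes the star if $\Pi$ becomes empty.
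2. After exploring $a$, we keep only its true star and its true transition vector.
3. After each update, we repeatedly delete any star $(a,J)$ for which some $j\in J\setminus\{r\}$ has no live star $(j,J')$ with $a\in J'$.

No update removes a true star or its true transition vector.

The *candidate graph* $H$ on $V\setminus\{r\}$ joins $a$ to $j$ if some live star $(a,J)$ has $j\in J$. By the third rule, $H$ is undirected. It contains $G-r$, and it only loses edges over time. We always explore $a$ using its neighbors in $H$ together with $r$, at a cost of $O(\Delta^2(\deg_H(a)+1))$ queries. We write $B_H(u,\rho)$ for a ball in the current candidate graph.

### 3.2 Chains

A *chain* of length $k\ge1$ from $u$ to $w$ consists of vertices $u=a_0,a_1,\dots,a_k=w$ and live stars $(a_i,J_i)$ with $a_{i+1}\in J_i\setminus\{r\}$ for $0\le i<k$. For $w\ne u$, a chain of length at most $\rho$ exists exactly when $w\in B_H(u,\rho)$. The *weight* of the chain is $\prod_i2^{\dim\Pi_i}$.

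Choose a representative $\pi^i\in\Pi_i$ by any fixed rule, and let $p_i$ be the corresponding residual. Set $b_0=1$ and $b_{i+1}=b_i\pi^i_{a_{i+1}}$. The *potential* of the chain is
$$
g=\sum_{i<k}b_ip_i.
$$
One value of $g$ costs at most $k(\Delta+1)$ queries.

**Lemma 2.** *We have $g(r)=0$ and $Lg=e_u-\nu$, where $\nu$ is a known probability vector with $\nu(w)\ge\Delta^{-k}$. Moreover, $g$ attains its maximum at $u$, and $\operatorname{len}(g_+)\le\ell$.*

*Proof.* We have $Lg=\sum_ib_i(e_{a_i}-\pi^i)=e_u-\nu$, where
$$
\nu=b_ke_w+\sum_{i<k}\big(b_i\pi^i-b_{i+1}e_{a_{i+1}}\big).
$$
Every summand is nonnegative, and $b_k\ge\Delta^{-k}$. The entries of $Lg$ sum to zero, so $\nu$ has mass one.

Since $Lg\le0$ away from $u$, the maximum principle shows that $g$ attains its maximum at $u$. Finally, $g=\sum_y\nu(y)(f_u-f_y)$, so $\operatorname{len}(g_+)\le\operatorname{len}(g)\le\ell$. ∎

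Lemma 2 describes $g$ in the true network, even when every star in the chain is false.

### 3.3 The landmark sampling algorithm

Algorithm 1 follows the current of $g$ from $u$. It stops when the current is absorbed or the potential reaches zero.

> **Algorithm 1: Descend**
>
> **Input:** a chain starting at $u$, with $g$ and $\nu$ as in Lemma 2.
>
> 1. Set $x:=u$. If $g(u)=0$, return $u$.
> 2. Explore $x$ and evaluate $g$ at its neighbors.
> 3. Choose one option at random. "Stop" has weight $\nu(x)$, and each neighbor $y$ has weight $c_{xy}(g(x)-g(y))_+$.
> 4. If a neighbor $y$ with $g(y)>0$ was chosen, set $x:=y$ and go to Step 2. Otherwise return $x$.

For the analysis, we subdivide edges at the zeros of $g$. A segment that occupies a fraction $t$ of the edge $xy$ receives conductance $c_{xy}/t$, and functions are extended linearly along edges. The Laplacian of an extended function is unchanged at old vertices and is zero at new ones.

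Call a subdivision $\tilde G$ *adapted* to $g$ if none of its edges joins a strictly positive value of $g$ to a strictly negative one.

**Lemma 3.** *Let $\tilde G$ be adapted to $g$. Start a walk on $\tilde G$ from the distribution $\nu$, and let $\mu$ be the law of its first point in $\{g\ge0\}$.*

1. *Descend explores at most $1+\operatorname{len}(g_+)$ vertices in expectation. Its output $x$ can be coupled with $X\sim\mu$ so that $X$ lies on an edge of $G$ incident to $x$, endpoints included.*
2. *A walk $\omega$ on $\tilde G$ from $u$ has a randomized stopping time $T$ with $\omega(T)\sim\mu$. This time is no later than the walk's first visit to $\{g=0\}$.*

*Proof.* We work on $\tilde G$. Let $W=\{g<0\}$. Since $g(u)\ge g(r)=0$, we have $u\notin W$. All neighbors of $W$ have $g\le0$. Thus $g_-$ vanishes outside $W$ and satisfies $Lg_-=\nu$ on $W$.

It follows that $d(y)g_-(y)$ is the expected number of visits to $y$ by the walk from $\nu$ before it leaves $W$. Hence $Lg_-=\nu-\mu$ everywhere, and
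$$
Lg_+=Lg+Lg_-=e_u-\mu.\tag{3}
$$

For the first claim, (3) says that the current of $g_+$ is an acyclic unit flow from $u$ with demands $\mu$. Send a particle from $u$. At each vertex, let it stop or follow an outgoing edge in proportion to the demand and the outgoing currents. By induction in decreasing order of potential, it traverses each edge with probability equal to the current on that edge. Its final position $X$ therefore has law $\mu$.

At vertices with $g>0$ we have $\mu=\nu$. So the particle makes the same choices as Descend, and it finishes at $x$ or on an edge incident to $x$. The expected number of moves between positive vertices of $G$ is at most $\operatorname{len}(g_+)$.

For the second claim we use the local stopping rule of Lovász and Winkler [LW95]. Put $m(y)=\mu(y)+d(y)g_+(y)$. On each visit to $y$, stop with probability $\mu(y)/m(y)$, where $0/0=1$. The walk always stops when $g(y)=0$, and so it stops almost surely. By (3),
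$$
m(y)=e_u(y)+\sum_zc_{yz}g_+(z).
$$
These are the linear equations for the expected numbers of visits of the stopped walk. They have a unique solution because the walk stops almost surely. The walk therefore visits $y$ an expected $m(y)$ times, and stops there with probability $\mu(y)$. ∎

### 3.4 One landmark exposes many chains

We now prove the main lemma. It allows any distribution of starting points, and asks only that the endpoint be well spread once the starting point is known.

**Lemma 4 (Landmark lemma).** *Fix $\rho,M\ge1$, and set*
$$
\lambda=\Delta^\rho,\qquad\alpha=\frac1{20\lambda^2},\qquad\eta=\frac{\alpha^3}{(\Delta+1)M}.
$$
*Consider a random chain of length at most $\rho$, with start $u$, endpoint $w$ and potential $g$. Suppose that $w$ always lies in a set $S$, and that for every $y$,*
$$
\Pr[w=y\mid u]\le\min\{\alpha,M/|S|\}.\tag{4}
$$
*Call $x\in V$* useful *if $\Pr[g\text{ is nonzero somewhere in }B_G(x,2)]\ge\eta$. Then Descend, run on the random chain, returns a useful vertex with probability at least $4\alpha$.*

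*Proof.* There are finitely many chains, so one subdivision $\tilde G$ is adapted to all their potentials. Its maximum degree is at most $\Delta$. All walks below take place on $\tilde G$, and $\overline A$ denotes a set $A$ together with its neighbors in $\tilde G$.

For each possible endpoint $z$, define
$$
C=\{y:\Pr[g(y)\ne0]\ge\eta\},\qquad P_z=\{y:\Pr[g(y)\ne0\mid w=z]\ge\alpha\}.
$$
Neither set contains $r$. By Markov's inequality,
$$
\Pr[y\in P_w]\le\eta/\alpha\qquad\text{for every }y\notin C.\tag{5}
$$

It suffices to show that the point $X$ of Lemma 3 lies in $\overline C$ with probability at least $4\alpha$. In that case some $y\in C$ lies on an edge of $G$ with both ends in $B_G(x,2)$. A potential that is nonzero at $y$ is nonzero at one of those ends, so $x$ is useful.

**A decoupling inequality.** Suppose $\xi\to u\to w\to\zeta$ is a Markov chain, and $F$ is an event determined by $(\xi,\zeta)$. Let $\Pr^\otimes$ be the law under which $\xi$ and $\zeta$ are independent with the same marginals. Then
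$$
\Pr[F]\le\alpha+\frac M\alpha\Pr\nolimits^\otimes[F].\tag{6}
$$
Indeed, the endpoints $z$ with $\Pr[w=z]<\alpha/|S|$ have total probability at most $\alpha$. For every other endpoint, (4) gives $\Pr[w=z\mid u]\le(M/\alpha)\Pr[w=z]$.

**Two chains and one walk.** Draw $u$. Conditionally on $u$, independently draw two chains and a walk $\omega$ from $u$. For $i=1,2$, let $w_i,g_i,\mu_i$ belong to chain $i$. Let $T_i$ be its stopping time from Lemma 3, with independent coins for the two chains. Put $X_i=\omega(T_i)$. Then $X_1$ has the same law as $X$.

Let $\sigma_i$ be the law of the first point in $\{g_i\ge0\}$ of a walk from $w_i$. By Lemma 2 and the definition of $\mu_i$, we have $\sigma_i\le\lambda\mu_i$. Using a fresh coin, *mark* chain $i$ with probability
$$
\frac{\sigma_i(X_i)}{\lambda\mu_i(X_i)}.
$$
Each chain is marked with probability $1/\lambda$. Given $(u,\omega)$, the two chains with their stopping times and marks are independent and identically distributed. By Jensen's inequality, both are marked with probability at least $1/\lambda^2$. By symmetry, the event
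$$
\mathcal F=\{\text{chain 2 is marked and }T_2\le T_1\}
$$
has probability at least $1/(2\lambda^2)=10\alpha$.

**A walk from the second endpoint.** Condition on both chains. Given that chain 2 is marked, $X_2$ has law $\sigma_2$. By the strong Markov property, the part of $\omega$ from time $T_2$ onwards is then a walk started from $\sigma_2$.

Take this path if chain 2 is marked, and a fresh walk from $\sigma_2$ otherwise. Prepend a walk from $w_2$ that is stopped on reaching $\{g_2\ge0\}$ and conditioned to end at the first point of the path. Call the result $\omega'$.

Conditionally on both chains, $\omega'$ is an ordinary random walk from $w_2$. Let $T'$ be its first time in $\{g_2\ge0\}$. Whenever chain 2 is marked,
$$
\omega'(T'+t)=\omega(T_2+t)\qquad\text{for all }t\ge0.\tag{7}
$$
Let $\tau$ be the first time that $\omega'$ is outside $P_{w_2}\cup C$, and let $Y=\omega'(\tau)$. This time is finite almost surely because $r\notin P_{w_2}\cup C$. The conditional law of $Y$ given both chains depends only on $w_2$.

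**Four unlikely events.**

- Given $w_2$, the point $Y$ is independent of $g_2$ and lies outside $P_{w_2}$. Hence $\Pr[g_2(Y)\ne0]\le\alpha$.
- We have a Markov chain $g_1\to u\to w_2\to Y$, and $Y\notin C$. By (6), $\Pr[g_1(Y)\ne0]\le\alpha+M\eta/\alpha\le2\alpha$.
- Given $u$, the point $X_1$ is independent of $w_2$. By (4), $\Pr[X_1=w_2]\le\alpha$.
- Apply (6) to $X_1$ and $w_2$, and apply (5) to $X_1$ and each of its neighbors. This gives
$$
\Pr\big[X_1\in\overline{P_{w_2}}\setminus\overline C\big]\le\alpha+\frac M\alpha\cdot\frac{(\Delta+1)\eta}\alpha=2\alpha.
$$

With probability at least $10\alpha-6\alpha=4\alpha$, the event $\mathcal F$ occurs and none of these four does. Assume that this happens.

Since $g_2(Y)=0$, we have $T'\le\tau$. By (7), $\omega$ visits $Y$ at time $T_2+\tau-T'$. Since $g_1(Y)=0$, the stopping rule of chain 1 has stopped by then. Together with $\mathcal F$, this gives
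$$
T_2\le T_1\le T_2+\tau-T'.
$$
Therefore $X_1=\omega'(t)$ for some $t\le\tau$. If $\tau=0$, then $X_1=w_2$, which we excluded. Otherwise $X_1\in\overline{P_{w_2}}\cup\overline C$, because $\omega'$ stays in $P_{w_2}\cup C$ before time $\tau$. The fourth event does not occur, so $X_1\in\overline C$. ∎

## 4 Shrinking the candidate graph

### 4.1 Using a landmark

Define $\mathrm{Prune}(x,S,\rho)$ as follows. First explore every vertex of $B_G(x,\rho+2)$ by breadth-first search. Then run $\mathrm{Test}(y,S)$ for every $y\in B_G(x,2)$.

**Lemma 5.** *Consider a chain of length at most $\rho$ whose stars lie in $S\cup\{r\}$. Suppose its potential is nonzero somewhere in $B_G(x,2)$, and its endpoint is outside $B_G(x,\rho+2)$. After $\mathrm{Prune}(x,S,\rho)$, the chain has been deleted or has lost at least half its weight.*

*Proof.* There are $y\in B_G(x,2)$ and an index $i$ with $p_i(y)\ne0$.

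If $y\ne a_i$, then $\mathrm{Test}(y,S)$ imposes a linear equation that $\pi^i$ violates. So $\Pi_i$ becomes empty or loses a dimension.

If $y=a_i$, then $a_i$ is explored. For the chain to survive, $a_{i+1}$ must be a true neighbor of $a_i$, and so it is explored too. Continuing along the chain places its endpoint in $B_G(x,\rho+2)$, contrary to assumption. ∎

The lemma remains valid if other updates occur between choosing the representatives and calling Prune, because polytopes only shrink.

### 4.2 One round of shrinking

Fix $K\ge1$. Given $\rho$ and $s$, call a vertex $u$ *big* if $|B_H(u,\rho)\setminus\{u\}|>s/K$ in the current candidate graph.

> **Algorithm 2: Shrink$(\rho,s)$**
>
> While there is a big vertex $z$:
>
> 1. Fix the sets $U:=B_H(z,2\rho)$ and $S:=B_H(z,3\rho)$.
> 2. While $U$ contains a big vertex:
>    - Draw $(u,w)$ uniformly from $\mathcal P=\{(u,w):u\in U\text{ is big},\ w\in B_H(u,\rho)\setminus\{u\}\}$.
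>    - Draw a chain of length at most $\rho$ from $u$ to $w$, with probability proportional to its weight.
>    - Run Descend on this chain to obtain $x$, and call $\mathrm{Prune}(x,S,\rho)$.

**Lemma 6.** *Suppose $|B_H(u,3\rho)\setminus\{u\}|\le s$ for every $u$, and $s\ge\Delta^{7\rho+20}K^2$. Then Shrink$(\rho,s)$ terminates almost surely with no big vertices. Its expected number of queries is at most*
$$
\ell\,nK^2\,\Delta^{O(\rho)}\log^2n.
$$

*Proof.* We bound the number of outer iterations, the number of inner iterations, and the cost of each inner iteration.

**Outer iterations.** Record the ball $B_H(z,\rho)$ when $z$ is selected. Suppose the recorded ball of a later vertex $z'$ intersects it. Since $H$ only loses edges, $z'$ belonged to the set $U$ fixed for $z$. Then $z'$ was not big at the end of that iteration, and could not have been selected later.

The recorded balls are therefore disjoint. Each has more than $s/K$ vertices, so there are at most $nK/s$ outer iterations.

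**Inner iterations.** Condition on the state at the start of an inner iteration. Every chain that can be drawn has its stars in $S\cup\{r\}$, and $|S|\le s+1\le2s$. Given $u$, the endpoint is uniform on more than $s/K$ vertices of $S$.

Take $M=2K$, and define $\alpha$ and $\eta$ as in Lemma 4. The lower bound on $s$ gives
$$
\Delta^{\rho+3}K/s\le\eta/2.\tag{8}
$$
In particular, (4) holds. So $x$ is useful with probability at least $4\alpha$.

For $(u,w)\in\mathcal P$, let $Z(u,w)\ge1$ be the total weight of the chains of length at most $\rho$ from $u$ to $w$. We measure progress by
$$
\Phi=\sum_{(u,w)\in\mathcal P}\ln(1+Z(u,w)),
$$
in the manner of the halving algorithm [Lit88]. There are at most $n^{\Delta+1}$ stars, so each summand is at most some $A=O(\Delta\rho\log n)$. The value of $\Phi$ never increases. It starts below $n^2A$ and is at least $\ln2$ while the loop runs.

Suppose $x$ is useful. By (8), an independently drawn chain ends in $B_G(x,\rho+2)$ with probability at most $\eta/2$. Lemma 5 therefore applies to chains of total probability at least $\eta/2$. On average over $\mathcal P$, the weight $Z(u,w)$ falls by a fraction of at least $\eta/4$.

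When $Z\ge1$ falls by a fraction $\phi$, the quantity $\ln(1+Z)$ falls by at least $\phi Z/(1+Z)\ge\phi/2$. Pairs that leave $\mathcal P$ only reduce $\Phi$ further. Hence $\Phi$ falls by at least
$$
\frac{\eta|\mathcal P|}8\ge\frac{\eta}{8A}\Phi.
$$
There can be at most $1+(8A/\eta)\ln(2n^2A)$ iterations with a useful $x$. The expected number of inner iterations is at most $1/(4\alpha)$ times this, which is $K\Delta^{O(\rho)}\log^2n$.

**Cost of an iteration.** All degrees in $H$ are at most $s$, so an exploration costs $O(\Delta^2s)$ queries. By Lemmas 2 and 3, Descend explores at most $1+\ell$ vertices in expectation. Prune costs $s\Delta^{O(\rho)}$ queries. Conditionally on the past, an inner iteration therefore costs at most $\ell s\Delta^{O(\rho)}$ queries in expectation.

Multiplying the three bounds proves the lemma. ∎

### 4.3 The full algorithm

> **Algorithm 3: Reconstruct$(q)$**
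>
> 1. Query all resistances to $r$, explore $r$, and make every star live.
> 2. Set $K:=n^{1/q}$, $\rho:=3^q$ and $s:=n$.
> 3. While $s\ge\Delta^{7\rho+20}K^2$: set $\rho:=\rho/3$, run Shrink$(\rho,s)$, and set $s:=s/K$.
> 4. Explore every vertex and return the resulting network.

**Theorem 7 (Main result).** *Let $G$ be a connected network satisfying (1), with flow length $\ell$. For every integer $q\ge1$, Algorithm 3 returns all edges and conductances of $G$ exactly. Its expected number of queries is at most*
$$
\ell\,n^{1+2/q}\,\Delta^{O(3^q)}\log^2n.
$$
*If $\Delta=n^{o(1)}$, a suitable $q$ makes this $\ell\,n^{1+o(1)}$. For constant $\Delta$, it gives $\ell\,n^{1+O(1/\log\log n)}$ queries and polynomially many arithmetic operations in expectation.*

*Proof.* The candidate graph always contains $G-r$, so Step 4 is correct by Lemma 1.

The loop runs fewer than $q$ times, so $\rho$ remains a positive integer. Each time its condition is checked, $|B_H(u,\rho)\setminus\{u\}|\le s$ for every $u$. This holds initially, and Lemma 6 preserves it. The same lemma bounds the cost of each round.

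When the loop ends, every degree in $H$ is at most $s<\Delta^{7\cdot3^q+20}K^2$. So Step 4 costs $nK^2\Delta^{O(3^q)}$ queries. Adding the costs gives the first bound.

Now take $q=\max\{1,\lfloor\frac12\log_3(\log n/\log\Delta)\rfloor\}$. If $\Delta=n^{o(1)}$, then $q\to\infty$ and
$$
\Delta^{O(3^q)}=\exp\big(O(\sqrt{\log n\log\Delta})\big)=n^{o(1)}.
$$
For constant $\Delta$, we have $q=\Theta(\log\log n)$.

For the running time, there are at most $n^{\Delta+1}$ stars, each with a polytope of dimension below $\Delta$. Let $Q_{aj}$ be the sum of $2^{\dim\Pi}$ over the live stars at $a$ that contain $j$, for $a,j\ne r$. Then $Z(u,w)=\sum_{k=1}^{\rho}(Q^k)_{uw}$. A chain can be sampled one star at a time from these matrix powers. ∎

## 5 Applications

### 5.1 Expanders

Sections 5.1 and 5.2 concern connected unweighted graphs of maximum degree $\Delta=n^{o(1)}$. Let $\lambda_2$ be the second smallest eigenvalue of $L$. For a nonempty set $D\subsetneq V$, let $\gamma(D)$ be the smallest eigenvalue of the principal submatrix $L_{D,D}$.

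Electrical flows are known to be short in expanders [KM11]. Lemma 11 in Appendix A proves the form we need: if $Lg\le e_u$ entrywise and $D=\{g>0\}$ is a nonempty proper subset of $V$, then
$$
\operatorname{len}(g_+)=O\big(\Delta\log n/\sqrt{\gamma(D)}\big).\tag{9}
$$

**Corollary 8.** *The graph can be reconstructed from $n^{1+o(1)}/\sqrt{\lambda_2}$ queries in expectation.*

*Proof.* If $\psi$ is supported on at most $n/2$ vertices, then
$$
\psi^TL\psi\ge\lambda_2\big(\|\psi\|_2^2-(\mathbf 1^T\psi)^2/n\big)\ge\lambda_2\|\psi\|_2^2/2.
$$
So $\gamma(D)\ge\lambda_2/2$ whenever $|D|\le n/2$. Subtract a median from $f_u-f_v$, and apply (9) to the result and to its negative. This gives $\ell=O(\Delta\log n/\sqrt{\lambda_2})$. Now apply Theorem 7. ∎

The bound is almost linear whenever $\lambda_2\ge n^{-o(1)}$. This holds with high probability for random regular graphs of any fixed degree at least three, which have $\lambda_2=\Omega(1)$ [Fri08].

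It also holds after a small random perturbation of any connected bounded-degree graph. Add each missing edge independently with probability $\epsilon/n$, for a fixed $\epsilon>0$. With high probability the resulting graph has edge expansion $\Omega(1/\log n)$ [KRS15] and maximum degree $O(\log n)$. Cheeger's inequality then gives $\lambda_2=\Omega(\log^{-3}n)$.

### 5.2 Expansion of small sets

Expansion of small sets is enough, at the price of some initial queries. Let $\gamma_k=\min_{1\le|D|\le k}\gamma(D)$.

**Theorem 9.** *Given $1\le k\le n/2$, the graph can be reconstructed from*
$$
n^{1+o(1)}\big(n/k+\gamma_k^{-1/2}\big)
$$
*queries in expectation.*

*Proof.* Choose $q$ as in Theorem 7, and put $\rho_0=3^q=n^{o(1)}$. If $k<2\rho_0$, query all pairs.

Otherwise, restrict every polytope $\Pi$ to the uniform vector, which is valid because the graph is unweighted. Each star now has a fixed residual. Before Step 2 of Algorithm 3, run $\mathrm{Test}(y,V)$ for $\lceil2\rho_0(\Delta+2)(n/k)\ln n\rceil$ independent uniform vertices $y$.

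A star whose residual is nonzero at more than $k/(2\rho_0)$ vertices other than its center survives with probability at most $n^{-\Delta-2}$. With probability at least $1-1/n$, no such star survives. Every chain potential is then supported on at most $\rho_0+k/2\le k$ vertices. By (9), it satisfies $\operatorname{len}(g_+)=O(\Delta\log n/\sqrt{\gamma_k})$.

The proof of Theorem 7 uses $\ell$ only to bound the expected number of vertices explored by Descend, so we may substitute this bound. In the remaining event, of probability at most $1/n$, each descent still explores at most $n$ vertices. ∎

For example, suppose every set $D$ of at most $n/2$ vertices has $\Omega(|D|^{1-1/\delta})$ boundary edges, for a constant $\delta\ge1$. Cheeger's inequality for principal submatrices gives $\gamma_k=\Omega(k^{-2/\delta}/\Delta)$. Taking $k=\lfloor n^{\delta/(\delta+1)}\rfloor$ yields $n^{1+1/(\delta+1)+o(1)}$ queries. For graphs that expand at least as well as a three-dimensional grid, this is $n^{5/4+o(1)}$.

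### 5.3 Attractive Gaussian graphical models

Consider a Gaussian vector with covariance $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$. The model is *attractive* if $\Omega_{ij}\le0$ for $i\ne j$. Its graph is the off-diagonal support of $\Omega$, and a covariance query returns one entry of $\Sigma$. If the model is attractive and its graph is connected, all entries of $\Sigma$ are positive.

Fix a vertex $r$ and define
$$
\chi=\max_u\frac1{\Sigma_{ur}}\sum_x\Sigma_{ux}\Omega_{xx}\Sigma_{xr}.
$$
This is the largest mean number of vertices in a walk to $r$, when walks are weighted by the products of their partial correlations.

**Corollary 10.** *Suppose the model is attractive, its graph is connected, and every edge has partial correlation $-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$ at least a known $\theta\ge n^{-o(1)}$. Then $\Omega$ can be recovered exactly from $n^{1+o(1)}\chi$ covariance queries in expectation.*

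*Proof.* Query the column $h=\Sigma e_r$, and define conductances $c_{ij}=-\Omega_{ij}h_ih_j$ for $i\ne j$. Since $\Omega h=e_r$,
$$
\operatorname{diag}(h)\,\Omega\operatorname{diag}(h)=L+h_re_re_r^T.\tag{10}
$$
Inverting gives $\Sigma_{ux}/(h_uh_x)=f_u(x)+1/h_r$. So three covariance queries simulate one resistance query.

By (10), $d(i)\le\Omega_{ii}h_i^2$. For each edge, therefore,
$$
\frac{c_{ij}}{d(i)}\cdot\frac{c_{ij}}{d(j)}\ge\theta^2.
$$
Both factors are at most one, so (1) holds with $\Delta=\max\{2,\lceil\theta^{-2}\rceil\}$.

Finally, $0\le f_u(x)\le\Sigma_{ux}/(h_uh_x)$, which gives $\operatorname{len}(f_u)\le\sum_xd(x)f_u(x)\le\chi$. Thus $\ell\le2\chi$. Theorem 7 recovers $L$, and (10) recovers $\Omega$. ∎

## References

[BBNW25] H. Bennett, M. Black, A. Nayyeri and E. Warton. Graph inference with effective resistance queries. arXiv:2502.18350, 2025.

[BG26] A. Buraczewski and P. Gawrychowski. Better bounds for graph reconstruction. arXiv:2611.12619, 2026.

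[Fri08] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS*, 2008.

[HMMT18] J. Hoskins, C. Musco, C. Musco and C. Tsourakakis. Inferring networks from random walk-based node similarities. *NeurIPS*, 2018.

[KKMM20] J. Kelner, F. Koehler, R. Meka and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*, 2020.

[KM11] J. Kelner and P. Maymounkov. Electric routing and concurrent flow cutting. *Theoretical Computer Science*, 2011.

[KMZ18] S. Kannan, C. Mathieu and H. Zhou. Graph reconstruction and verification. *ACM Transactions on Algorithms*, 2018.

[KRS15] M. Krivelevich, D. Reichman and W. Samotij. Smoothed analysis on connected graphs. *SIAM Journal on Discrete Mathematics*, 2015.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

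[LP16] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[LTVZ21] G. Lugosi, J. Truszkowski, V. Velona and P. Zwiernik. Learning partial correlation graphs and graphical models by covariance queries. *Journal of Machine Learning Research*, 2021.

[LW95] L. Lovász and P. Winkler. Efficient stopping rules for Markov chains. *STOC*, 1995.

[MZ23] C. Mathieu and H. Zhou. A simple algorithm for graph reconstruction. *Random Structures & Algorithms*, 2023.

## A Bounding the length of a flow

**Lemma 11.** *Let $G$ be a connected unweighted graph of maximum degree at most $\Delta$. Suppose $Lg\le e_u$ entrywise, and $D=\{g>0\}$ is a nonempty proper subset of $V$. Then $\operatorname{len}(g_+)=O(\Delta\log n/\sqrt{\gamma(D)})$.*

*Proof.* Write $\psi=g_+$ and $\gamma=\gamma(D)$. On $D$ we have $L\psi\le Lg\le e_u$. The matrix $L_{D,D}^{-1}=\int_0^\infty e^{-tL_{D,D}}\,dt$ is entrywise nonnegative, and $e^{-tL_{D,D}}$ is substochastic. Restricting vectors to $D$, we obtain
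$$
\sum_x\psi(x)\le\int_0^\infty\mathbf 1^Te^{-tL_{D,D}}e_u\,dt\le\int_0^\infty\min\{1,\sqrt n\,e^{-\gamma t}\}\,dt\le\frac{1+\ln n}\gamma.\tag{11}
$$

For $t\ge0$, the total current of $g$ leaving $\{g>t\}$ is $\sum_{x:g(x)>t}(Lg)(x)\le1$. The current of $\psi$ across this cut is no larger. In particular, $\psi$ changes by at most one along each edge, so $\max\psi\le n$.

Orient each edge $xy$ so that $\psi(x)\ge\psi(y)$. Integrating the cut bound over $t$ gives
$$
\sum_{xy}\frac{(\psi(x)-\psi(y))^2}{\psi(x)+1/n}
\le\sum_{xy}(\psi(x)-\psi(y))\int_{\psi(y)}^{\psi(x)}\frac{dt}{t+1/n}
\le\ln(1+n^2).
$$
By Cauchy–Schwarz,
$$
\operatorname{len}(\psi)^2\le\ln(1+n^2)\sum_{xy}\big(\psi(x)+1/n\big)\le\Delta\ln(1+n^2)\Big(1+\sum_x\psi(x)\Big).
$$
The lemma follows from (11) and $\gamma\le\Delta$. ∎
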